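# The Price of Decentralized Delay Optimal Control in Interference Networks with Renewable Energy Storage

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much delay and battery capacity an interference network needs to operate within $\varepsilon$ of its minimum grid power cost when its queue states are private. Power levels and fading states are finite, and the parameters are generic. If queue states are shared, delay and storage $O(\log(1/\varepsilon))$ suffice. Without messages, a linear program divides the users into two classes. A user is *flexible* if it can switch between two optimal joint power allocations by acting alone, and *rigid* otherwise. Flexible users keep the logarithmic bounds. A rigid user whose traffic has positive marginal cost has optimal delay $\Theta(\varepsilon^{-1/2})$, and a rigid energy-neutral user needs storage $\Theta(\varepsilon^{-1/2})$. The lower bounds cover all policies, including those that signal through their powers. One policy attains all the bounds, even with noisy interference measurements. We also find the optimal tradeoff with the message rate, an $\Omega(1/\varepsilon)$ delay bound for reactive policies, and the exact storage constant for a class of static networks. Arbitrarily weak interference can make all but two users rigid.

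## I. Introduction

Huang and Lau [1] studied interfering links whose transmitters are fed both by the grid and by finite batteries charged from renewable sources. Each transmitter sets its power from its own channel, data queue and battery level. Their policy gradient method seeks a local optimum among such *reactive* policies. It leaves open how small the delay can be, how much storage is needed, and how much is lost because the queue states are private.

Much more is known for a central controller. Berry and Gallager [2] showed that coming within $\varepsilon$ of the minimum power requires delay $\Omega(\varepsilon^{-1/2})$ when the power–rate curve is strictly convex. With finitely many power levels and fading states the curve is piecewise linear, and Neely [3], [4] obtained logarithmic delay. Storage tradeoffs were studied in [5], [6].

For decentralized networks, Neely [7] characterized the optimal time averages by a linear program, which we use below. Chaporkar and Proutiere [8] achieved throughput optimality without messages. Biason, Dey and Zorzi [9] formulated energy harvesting access as a decentralized Markov decision process. Signaling through control actions is studied in [10]–[12], and the effect of the message rate on load balancing in [13], [14]. To our knowledge, the optimal power–delay–storage tradeoff with private queues has not been determined. There are three difficulties.

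- **Signaling through Interference:** Transmitters with memory can encode their queue states in their powers. A lower bound has to cover every such code.
- **Agreement under Noise:** A change of schedule must be adopted by everyone. A repetition code that makes disagreement rare enough multiplies the signaling cost by $\log(1/\varepsilon)$.
- **Unknown Signaling Times:** The other users do not know when a queue needs attention. Suppressing false alarms at all times also costs a logarithmic factor.

We show that one combinatorial property of the linear program decides the outcome. Under the conditions stated in Theorems 1–3, the delay behaves as follows.

| Policy class | Flexible user | Rigid user |
|---|---|---|
| Shared queue states | $O(\log(1/\varepsilon))$ | $O(\log(1/\varepsilon))$ |
| No messages | $O(\log(1/\varepsilon))$ | $\Theta(\varepsilon^{-1/2})$ |
| Reactive, as in [1] | not determined | $\Omega(1/\varepsilon)$ |

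Decentralization can therefore have an exponential price. The square-root law arises here from the cost of conveying information, although the cost curve is locally flat.

Our construction builds on two known ideas. The first is event-triggered control of a random walk [15]. The second, from feedback coding [16], [17], is to spend substantial energy only after rare errors.

## II. System Model

There are $K$ links, and time is divided into frames $t=0,1,\dots$ of unit length. The model follows [1], with these changes: data buffers are unlimited, arrivals are bounded, circuit power is omitted, any power level can be split between grid and battery, and the grid budgets are combined into one weighted cost. All statistics are known.

### A. Physical Layer Model

Transmitter $k$ uses a power $P_k(t)$ from a finite set containing $0$ and at least one positive level. The path loss and fading gain from transmitter $n$ to receiver $k$ are $L_{kn}$ and $H_{kn}(t)$. The local channel state is $h_k=(H_{kn})_n$.

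Link $k$ can serve $R_k(t)=R_k(\mathbf P(t),\mathbf H(t))\ge0$ bits, where $R_k=0$ if $P_k=0$. The rate function is otherwise arbitrary. The standard example is

$$R_k=\log_2\Big(1+\frac{L_{kk}H_{kk}P_k}{1+\sum_{n\ne k}L_{kn}H_{kn}P_n}\Big).\tag{1}$$

At the end of the frame, transmitter $k$ learns $R_k(t)$ and the measurement

$$Y_k(t)=\sum_{n\ne k}L_{kn}H_{kn}(t)P_n(t)+z_k(t).$$

**Assumption 1 (Channel).** Each $H_{kn}(t)$ is i.i.d. with finitely many values and mean one. Each noise $z_k(t)$ is i.i.d. with mean zero, and may vanish identically.

### B. Data Source Model and Queue Dynamics

With arrivals $A_k(t)$ and unused service $I_k(t)=[R_k(t)-Q_k(t)]^+$, the data queue satisfies

$$Q_k(t+1)=Q_k(t)-R_k(t)+I_k(t)+A_k(t).\tag{2}$$

**Assumption 2 (Data).** Each $A_k(t)\ge0$ is i.i.d. and bounded, with mean $\lambda_k$ and variance $\sigma_{A,k}^2>0$.

### C. Power Supply and Renewable Energy Storage

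The power splits as $P_k=P_{k,ac}+P_{k,e}$ into nonnegative grid and battery parts, with $P_{k,e}(t)\le E_k(t)$. The battery has capacity $B_k$ and receives the harvest $X_k(t)$. Writing $O_k(t)$ for the overflow,

$$\begin{aligned}E_k(t+1)&=\min\{E_k(t)-P_{k,e}(t)+X_k(t),\,B_k\}\\&=E_k(t)-P_k(t)+P_{k,ac}(t)+X_k(t)-O_k(t).\end{aligned}\tag{3}$$

**Assumption 3 (Energy).** Each $X_k(t)\ge0$ is i.i.d. and bounded, with mean $\overline X_k$ and variance $\sigma_{X,k}^2>0$.

All these random sequences are mutually independent. Queues and batteries start empty. We fix $M$ such that all $A_k,X_k,R_k,P_k$ are at most $M-1$.

## III. Delay Optimal Power Control

### A. Control Policies and Problem Formulation

**Definition 1 (Decentralized Policy).** Transmitter $k$ chooses its action in frame $t$ from $t$, $h_k(t)$, its past observations of $(h_k,Y_k,R_k,A_k,X_k)$, earlier messages, a private random seed and a shared random seed. At the end of the frame it may broadcast an error-free message of any length.

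A policy is *reactive* if it sends no messages and each transmitter draws its action, with fresh private randomness, from a fixed law depending only on $(h_k,Q_k,E_k)$.

By the *average* of a process $f(t)$ we mean $\limsup_T T^{-1}\sum_{t<T}\mathbb E f(t)$. Let $\overline Q_k$ be the average backlog, and let $\mu_k$ be the average fraction of frames in which $k$ sends a message. Given grid prices $w_k>0$, the cost $G$ is the average of $\sum_kw_kP_{k,ac}$. We consider only stable policies, meaning that every $\overline Q_k$ is finite. Let $G^*$ be the minimum cost, given by (4) below.

**Problem 1 (Delay, Power and Storage).** For weights $\beta_k>0$, find the infimum $T^*(\varepsilon,\mu)$ of the delay $\sum_k\beta_k\overline Q_k/\lambda_k$ over policies and battery sizes, subject to $G\le G^*+\varepsilon$ and $\mu_k\le\mu$ for all $k$. Find also the battery sizes required.

At $\mu=0$ there is no message passing. At $\mu=1$ all queue states can be shared in every frame.

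### B. The Static Problem and the Two Classes of Users

A *rule* $u_k$ maps $h_k$ to a power level. Let $\mathcal U$ be the finite set of joint rules $u=(u_1,\dots,u_K)$. Under any policy, the information held before $h_k(t)$ is observed determines a rule $u_k(t)$. The joint rule $u(t)$ is independent of the channel, noise and arrivals in frame $t$.

Let $p_k(u)$ and $r_k(u)$ be the mean power and rate under $u$, extended linearly to distributions $x$ on $\mathcal U$. Following [7], define

$$G^*(\lambda,\overline X)=\min_x\Big\{\sum_kw_k[p_k(x)-\overline X_k]^+:\ r(x)\ge\lambda\Big\}.\tag{4}$$

**Assumption 4 (Generic Parameters).**

(a) $G^*$ is finite and affine near $(\lambda,\overline X)$.

(b) For each $j$, the number $\sum_{n\ne j}L_{jn}p_n(u)$ determines the vector $(p_n(u))_{n\ne j}$ as $u$ ranges over $\mathcal U$.

Since $G^*$ is piecewise linear, (a) excludes only finitely many hyperplanes from the feasible region. Likewise, (b) excludes finitely many hyperplanes of path losses. The lower bounds do not use (b).

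Linear programming duality gives prices $\alpha\ge0$ and $0\le\gamma\le w$ such that

$$G^*=\psi^*+\alpha\cdot\lambda-\gamma\cdot\overline X,\qquad \psi^*=\min_u\psi(u),\qquad\psi(u)=\gamma\cdot p(u)-\alpha\cdot r(u).\tag{5}$$

With the prices fixed, the expression in (5) is an affine minorant of $G^*$. By Assumption 4(a), it equals $G^*$ in a neighborhood, and the prices are unique. We call user $k$ *energy neutral* if $0<\gamma_k<w_k$. At a static optimum such a user consumes exactly its mean harvest.

Define the *regret* $\Delta(u)=\psi(u)-\psi^*$ and the optimal set $\mathcal U^*=\{u:\Delta(u)=0\}$. Let $\Delta_{\min}$ be the least positive regret, or $1$ if there is none. A frame is *costly* if $u(t)\notin\mathcal U^*$.

**Definition 2 (Flexible and Rigid Users).** User $k$ is *flexible* if two members of $\mathcal U^*$ differ in coordinate $k$ only. Otherwise it is *rigid*.

**Lemma 1 (Excess Cost).** For every stable policy, $G-G^*$ is the average of

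$$e(t)=\Delta(u(t))+\sum_k\big[\alpha_kI_k(t)+\gamma_kO_k(t)+(w_k-\gamma_k)P_{k,ac}(t)\big].\tag{6}$$

*Proof:* See Appendix A. ∎

Every term of (6) is nonnegative. Constants below may depend on the network, but not on $\varepsilon$, $\mu$, the battery sizes or the policy.

## IV. Limits of Decentralized Control

The following lemma says that a rigid user cannot influence the schedule for free.

**Lemma 2 (No Free Signaling).** Let $k$ be rigid, and let $\zeta$ be $A_k$ or $X_k$. Let $\mathcal F_t$ be generated by all seeds and all random inputs, past and future, except $(\zeta(s))_{s\ge t}$. There is an $\mathcal F_t$-measurable sequence $(\bar u(s))_{s\ge t}$ such that $u(s)=\bar u(s)$ whenever frames $t,\dots,s$ contain no costly frame and no message from $k$.

*Proof:* We argue by induction on $s$. Suppose the network follows $\bar u$ on $[t,s)$ and $k$ sends no message there. Then all powers, rates, measurements and messages before frame $s$ can be computed from $\mathcal F_t$. So can the rules of all users other than $k$ in frame $s$. By rigidity, at most one rule of user $k$ completes them to a member of $\mathcal U^*$. Let $\bar u(s)$ be this completion if it exists, and any fixed joint rule otherwise. ∎

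**Theorem 1 (Lower Bounds for All Policies).** Suppose $G\le G^*+\varepsilon$, and put $\kappa_k=\varepsilon/\Delta_{\min}+\mu_k$. There is a constant $\kappa_0>0$ such that:

(a) If $k$ is rigid, $\alpha_k>0$ and $\kappa_k\le\kappa_0$, then $\overline Q_k\ge\sigma_{A,k}/(12\sqrt{\kappa_k})$.

(b) If $k$ is rigid and energy neutral, and $\kappa_k\le\kappa_0$, then $B_k\ge\sigma_{X,k}/(12\sqrt{\kappa_k})$.

(c) If $\Pr\{\mathbf A=0\}>0$ and $\psi^*<0$, then $\alpha\cdot\overline Q=\Omega(\log(1/\varepsilon))$.

*Proof:* See Appendix B. ∎

**Remark 1 (Scope).** The proof is unchanged if all past powers and channel states are revealed to everyone. Part (c) is the usual logarithmic bound, as in [3]. Its condition $\psi^*<0$ says that switching off all transmitters is not an optimal rule.

Call user $k$ *idle* when its rule is identically zero.

**Theorem 2 (Lower Bound for Reactive Policies).** Let $k$ be rigid, with $\Pr\{A_k=X_k=0\}>0$. Suppose every solution of (4) leaves $k$ idle with positive probability. Then every reactive policy with $G\le G^*+\varepsilon$ has $\overline Q_k=\Omega(1/\varepsilon)$, whatever the battery sizes.

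*Proof:* See Appendix C. ∎

## V. Decentralized Solution

### A. Steering within the Optimal Set

Each user owns two *coordinates*, whose increments $\xi_i(t)$ it observes. The data coordinate has increment $A_k-R_k+\varepsilon$. The energy coordinate has increment $X_k-P_k$ if $\gamma_k>0$, and $P_k-X_k$ if $\gamma_k=0$. Let $\bar\xi_i(u)$ denote the mean increment under $u$.

A data coordinate is *tight* if $\alpha_k>0$. An energy coordinate is tight if its owner is energy neutral. Other coordinates are *slack*. A tight coordinate is *fast* if its owner is flexible and *slow* if its owner is rigid.

**Lemma 3 (Steering and Signaling).**

(a) There is $\delta\in(0,1)$ with the following property. For $\varepsilon\le\delta$ and $y\in[-\delta,\delta]^{2K}$, some distribution $x_y$ on $\mathcal U^*$ satisfies $\bar\xi_i(x_y)\le y_i$ for all $i$, with equality for tight $i$.

(b) Each flexible user $k$ has rules $u^{k,0},u^{k,1}\in\mathcal U^*$ that differ only in coordinate $k$ and have different $p_k$.

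(c) If some coordinate is tight, there are $u^0,u^1\in\mathcal U^*$ and a user $o$, the *leader*, with $p_o(u^0)\ne p_o(u^1)$.

(d) If an unknown joint rule is held for $n$ frames, each user can identify all other mean powers with error probability at most $Ce^{-cn}$.

*Proof:* See Appendix A. ∎

If no coordinate is tight, let $u^0$ be any member of $\mathcal U^*$.

### B. Agreement at Bounded Cost

**Algorithm 1 (Broadcast of One Bit).** User $k$ holds a bit $a$. Every user $j$, including $k$, holds an estimate $a_j$, initially $0$. Fix a rule $u_k'$ whose mean power differs from $p_k(u^0)$. For $n=n_0,\dots,N$, run a round with two phases of $n$ frames each.

- **Objection:** Everyone plays $u^0$, except that $k$ plays $u_k'$ if $a_k\ne a$. The leader flips $a_o$ if the test of Lemma 3(d) detects $u_k'$. If $k=o$, it instead plays $u^0$ and sets $a_o=a$.
- **Announcement:** Each user $j$ plays its component of $u^{a_j}$. Afterwards, each $j\ne o$ tests the leader's mean power and replaces $a_j$ by its estimate of $a_o$.

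**Lemma 4 (Cost of Agreement).** Algorithm 1 uses at most $N(N+1)$ frames. All final estimates equal $a$ with probability at least $1-Ce^{-cN}$. The expected total regret is at most $C(n_0a+e^{-cn_0})$, uniformly in $N$.

*Proof:* See Appendix D. ∎

Greater reliability thus takes more time but leaves the bound on cost unchanged.

### C. Decentralized Power Control Algorithm

For a large constant $C_1$, set

$$\Lambda=\ln\frac1\varepsilon,\quad N=\lceil C_1\Lambda\rceil,\quad b_0=\Big\lceil\frac{32M(2KN+4K+2)}{\delta}\Big\rceil,\quad v=\frac{\delta b_0}{32}.$$

A *block* consists of $N$ signaling frames for each fast coordinate, one spare frame, and $b_0$ control frames. Its length is $b=\Theta(\Lambda)$. A *superframe* has $W=b\lceil\varepsilon^{-2}/b\rceil$ frames.

Let $Z_i$ be the sum of $\xi_i$ since the start of the superframe. For each slow coordinate, every user stores an *outstanding correction*, to which new requests are added. Steps 2–4 are repeated in every block.

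- **Step 1, Initialization:** At the start of each superframe, reset all $Z_i$ and outstanding corrections to zero, and drop unfinished procedures.
- **Step 2, Free Signaling:** For each fast coordinate $i$ with owner $k$, play $u^{k,1}$ for $N$ frames if $Z_i\ge0$ at the start of the block, and $u^{k,0}$ otherwise. Only $k$ needs to know which. The others decode the sign by Lemma 3(d).
- **Step 3, Spare Frame:** Advance Algorithm 1 by one frame if it is running. Otherwise play $u^0$.
- **Step 4, Steering:** Each user computes a target $\tau_i$ for every coordinate. It is $-16v$ for slack $i$, and $-16v\operatorname{sgn}Z_i$ for fast $i$, using the sign from Step 2. For slow $i$ it is the outstanding correction clipped to $[-16v,16v]$, and this amount is deducted from the outstanding correction. Let $s_i$ be the sum of $\bar\xi_i$ over the frames of Step 2, plus $\bar\xi_i(u^0)$. Put $y_i=(\tau_i-s_i)/b_0$. In each control frame, draw a joint rule from $x_y$ with the shared seed and play one's own component.
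- **Step 5, Power Supply:** In every frame, use $P_{k,e}=\min(P_k,E_k)$.

Since $|s_i|\le v$, the vector $y$ lies in the range of Lemma 3(a). It remains to specify the requests.

**Algorithm 2 (Correction Requests for Slow Coordinates).**

*Case $\mu\ge\varepsilon$.* Let $D=4Mb+3M/\sqrt\mu$. At the end of each block, the owner computes $\widetilde Z_i$, the sum of $Z_i$ and its outstanding correction. If $|\widetilde Z_i|\ge D$, it sends a message requesting $-D\operatorname{sgn}\widetilde Z_i$.

*Case $\mu<\varepsilon$.* No messages are sent. Let $D=\varepsilon^{-1/2}$ and $m=\lceil2\log_2\Lambda\rceil$. Polls $j=0,1,\dots$ occur every $\lfloor D^2/(2^mb)\rfloor$ blocks. The *level* of poll $j$ is the least $\ell\in\{0,\dots,m\}$ such that $2^{m-\ell}$ divides $j$. At a poll of level $\ell$, put

$$\theta_\ell=D\Big(2-\frac1{\ell+1}\Big).$$

For each slow $i$ in turn, its owner broadcasts the bits $\mathbf 1\{Z_i\ge\theta_\ell\}$ and $\mathbf 1\{Z_i\le-\theta_\ell\}$, evaluated at the poll. It uses Algorithm 1 with $n_0=C_2(\ell+1)$, where $C_2$ is a large integer. A bit equal to one is an *alarm*, and requests $-\tfrac32D\operatorname{sgn}Z_i$.

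**Remark 2 (Role of the Levels).** Frequent polls need longer first rounds to suppress false alarms, so their true alarms cost more. The increasing thresholds ensure that these expensive alarms are rarely needed.

### D. Performance Analysis

**Theorem 3 (Achievability).** There is a constant $C$ such that, for all small $\varepsilon$ and all $\mu\in[0,1]$, one policy has $G\le G^*+\varepsilon$, has $\mu_k\le\mu$ for every $k$, and meets the following bounds. Write $\Lambda=\ln(1/\varepsilon)$ and $\Phi=\Lambda+(\varepsilon+\mu)^{-1/2}$.

(a) $\overline Q_k\le C\Phi$ if $k$ is rigid and $\alpha_k>0$. Otherwise $\overline Q_k\le C\Lambda$.

(b) Any capacity $B_k\ge C\Phi$ suffices if $k$ is rigid and energy neutral. Otherwise any $B_k\ge C\Lambda$ suffices.

*Proof:* See Appendix E. ∎

Theorems 1 and 3 together give the optimal delay in Problem 1.

**Corollary 1 (Dichotomy).** Suppose $\Pr\{\mathbf A=0\}>0$ and $\psi^*<0$. As $\varepsilon\to0$, uniformly in $\mu\in[0,1]$,

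$$T^*(\varepsilon,\mu)=\begin{cases}\Theta\big(\log(1/\varepsilon)+(\varepsilon+\mu)^{-1/2}\big)&\text{if some rigid user has }\alpha_k>0,\\ \Theta\big(\log(1/\varepsilon)\big)&\text{otherwise.}\end{cases}$$

In the first case, a message rate of order $1/\log^2(1/\varepsilon)$ is necessary and sufficient to match the order of delay obtained with shared queue states.

For a class of static networks, the storage requirement can be found exactly. Let $B_k^*(\varepsilon)$ be the infimum of the capacities $B_k$ that permit $G\le G^*+\varepsilon$ without messages, when the other capacities may be chosen freely.

**Theorem 4 (Exact Storage Law).** Suppose there is no fading and no measurement noise. Let $k$ be rigid and energy neutral. Suppose some rule of regret $\Delta_{\min}$ differs from a member of $\mathcal U^*$ only in coordinate $k$. Then

$$B_k^*(\varepsilon)=(2+o(1))\,\sigma_{X,k}\sqrt{\Delta_{\min}/\varepsilon}.$$

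*Proof:* See Appendix F. ∎

## VI. Examples

Both examples have static channels, so $\mu=1$ corresponds to fully centralized control.

### A. Delay under Arbitrarily Weak Interference

Take $K\ge3$, powers in $\{0,1\}$, $w_k=1$, and the rates (1) with $L_{kk}=1$ and $L_{kn}=\eta c_{kn}$. Let the $c_{kn}>0$ be generic, and put $J_{kn}=c_{kn}+c_{nk}$. Label the users so that $J_{12}$ is the unique minimum.

Let $S(u)$ be the sum rate, $|u|$ the number of active users, and $\mathbf e_k$ the unit vectors. Then

$$S(u)=|u|-\frac{\eta}{2\ln2}\sum_{k<n}J_{kn}u_ku_n+O(\eta^2).$$

Choose $\gamma_k=1$ and $\alpha_k=\alpha=1/(S(\mathbf e_1+\mathbf e_2)-1)>1$. Then $\psi$ equals $1-\alpha$ exactly at $\mathbf e_1,\dots,\mathbf e_K$ and $\mathbf e_1+\mathbf e_2$. In general,

$$\psi(u)-(1-\alpha)=\frac{\alpha\eta}{2\ln2}\Big[\sum_{k<n}J_{kn}u_ku_n-(|u|-1)J_{12}\Big]+O(\eta^2).$$

The bracket is positive at every other $u$. Hence, for every sufficiently small $\eta>0$,

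$$\mathcal U^*=\{\mathbf e_1,\dots,\mathbf e_K,\ \mathbf e_1+\mathbf e_2\}.$$

The corresponding rate vectors span a full-dimensional simplex. Take $\lambda$ in its interior and $\overline X_k<\lambda_k$. At all nearby parameters, a mixture on $\mathcal U^*$ satisfies complementary slackness with these prices, so Assumption 4 holds.

Users $1$ and $2$ are flexible, and **the other $K-2$ users are rigid**. Their delay is $O(\log(1/\varepsilon))$ under central control and $\Theta(\varepsilon^{-1/2})$ without messages. Each is idle with probability $1-\lambda_k$. If arrivals and harvests can be zero, reactive control therefore needs delay $\Omega(1/\varepsilon)$.

At $\eta=0$, Theorem 3 applied to each link separately gives delay $O(\log(1/\varepsilon))$. Thus arbitrarily weak coupling changes the order of the optimal delay.

### B. Storage of an Energy-Neutral User

Take $K=2$, $w=(1,2)$, positive cross gains, and the following rates $(R_1,R_2)$.

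| | $P_1=0$ | $P_1=1$ | $P_1=2$ | $P_1=3$ |
|---|---|---|---|---|
| $P_2=0$ | $(0,0)$ | $(3,0)$ | $(5,0)$ | $(6,0)$ |
| $P_2=1$ | $(0,4)$ | $(2,3)$ | $(3,2)$ | $(4,1)$ |

The prices $\alpha=\gamma=(1,1)$ give $\mathcal U^*=\{(0,1),(1,1),(2,0),(3,0)\}$ and $\Delta_{\min}=1$. The four vectors $(r_1,r_2,p_2)$ are affinely independent. Their uniform mixture is optimal at $\lambda=(13/4,7/4)$ and $\overline X=(1,1/2)$, so Assumption 4 holds there.

User $2$ is rigid and energy neutral, and its deviation from $(1,1)$ to $(1,0)$ has regret $1$. Without messages or measurement noise, its least battery is $(2+o(1))\sigma_{X,2}/\sqrt\varepsilon$. Central control needs only $O(\log(1/\varepsilon))$.

## VII. Conclusion

The price of private queue states depends on whether a user can change its action alone without leaving the optimal set. If it can, it reports its state for free, and logarithmic delay and storage suffice. If it cannot, keeping a tight queue within a range $D$ costs order $1/D^2$ per frame. Reactive policies can lose a further polynomial factor. Continuous fading, unknown statistics and the dependence of the constants on $K$ remain open.

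## Appendix A: Proof of Lemmas 1 and 3

*Lemma 1.* Sum (2) and (3) over $t<T$, take expectations, and use (5). This gives

$$\sum_{t<T}\mathbb E[w\cdot P_{ac}(t)]-TG^*=\sum_{t<T}\mathbb Ee(t)-\alpha\cdot\mathbb EQ(T)+\gamma\cdot\mathbb EE(T).$$

Queue increments are bounded by $M$, so $\sum_{t\le T}\mathbb EQ_k(t)\ge(\mathbb EQ_k(T))^2/(2M)$. Stability therefore implies $\mathbb EQ_k(T)=O(\sqrt T)$. Divide by $T$ and let $T\to\infty$.

*Lemma 3(a).* Let $x$ solve (4) at a nearby point $(\lambda',X')$. Since (5) holds there,

$$0=\sum_ux(u)\Delta(u)+\alpha\cdot(r(x)-\lambda')+\sum_k\big(w_k[p_k(x)-X_k']^+-\gamma_k(p_k(x)-X_k')\big).$$

All terms are nonnegative, so all vanish. Thus $x$ is supported on $\mathcal U^*$, and $r_k(x)\ge\lambda_k'$ with equality if $\alpha_k>0$. Also $p_k(x)\ge X_k'$ if $\gamma_k>0$, and $p_k(x)\le X_k'$ if $\gamma_k<w_k$.

For a data coordinate choose $\lambda_k'=\lambda_k+\varepsilon-y_i$. For an energy coordinate choose $X_k'=\overline X_k-y_i$ if $\gamma_k>0$, and $X_k'=\overline X_k+y_i$ otherwise.

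*(b).* With the other rules fixed, $\psi$ is a sum over the values $h$ of $h_k$ of terms depending only on $u_k(h)$. Two optimal rules that differ only in coordinate $k$ both minimize every term. Change the first into the second at a single $h$ where they differ. This preserves optimality and changes $p_k$.

*(c).* Otherwise $p$ is constant on $\mathcal U^*$, and hence so is $\alpha\cdot r$. This contradicts (a), which lets us vary any one tight coordinate while fixing the other tight coordinates.

*(d).* Under a fixed $u$, the measurements of user $j$ are i.i.d. with mean $\sum_{n\ne j}L_{jn}p_n(u)$. Their law belongs to a finite family and determines the mean powers by Assumption 4(b). For each pair of distinct laws, choose a set to which they give different probabilities. Apply Hoeffding's inequality to the empirical frequencies of these sets. ∎

## Appendix B: Proof of Theorem 1

*(a).* Write $\sigma=\sigma_{A,k}$ and $n=\lfloor1/(5\kappa_k)\rfloor$. All sums below run over $[t,t+n)$. Let $\mathcal N_t$ be the event that this window has no costly frame and no message from $k$. By Lemma 1, the average of $\Pr(\mathcal N_t^c)$ is at most $n\kappa_k\le0.2$.

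By Lemma 2 and (2), there is an $\mathcal F_t$-measurable $c_t$ such that, on $\mathcal N_t$,

$$\sum A_k-c_t=Q_k(t+n)-\sum I_k.$$

The sum $\sum A_k$ is independent of $\mathcal F_t$. An interval of length one has standard normal probability below $0.39$. So for large $n$, the central limit theorem gives $\Pr\{|\sum A_k-c_t|<\sigma\sqrt n/2\}\le0.4$. Therefore

$$\mathbb EQ_k(t+n)+\mathbb E\sum I_k\ge\frac{\sigma\sqrt n}{2}\big(0.6-\Pr(\mathcal N_t^c)\big).$$

Averaging over $t$ and using Lemma 1,

$$\overline Q_k\ge\frac{\sigma\sqrt n}{5}-\frac{n\varepsilon}{\alpha_k}\ge\frac{\sigma\sqrt n}{5}-\frac{\Delta_{\min}}{5\alpha_k}.$$

Since $5\sqrt5<12$, the claim follows for small $\kappa_k$.

*(b).* Take $\zeta=X_k$. On $\mathcal N_t$, (3) gives

$$\sum X_k-c_t=E_k(t+n)+\sum O_k-\sum P_{k,ac},\tag{7}$$

with $c_t$ measurable in $\mathcal F_t$. The average of $O_k+P_{k,ac}$ is at most $\varepsilon/g$, where $g=\min(\gamma_k,w_k-\gamma_k)$. Repeat the argument with $B_k$ and $g$ in place of $\overline Q_k$ and $\alpha_k$.

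*(c).* Put $a=-\psi^*>0$. Every $u\in\mathcal U^*$ has $\alpha\cdot r(u)\ge a$, so it has $\alpha\cdot R\ge a$ in some channel state. Call a frame *draining* if no data arrive and either the frame is costly or $\alpha\cdot R\ge a$. Given the past, this has probability at least a constant $\rho>0$.

Let $n=\lceil2\alpha\cdot\overline Q/a\rceil+2$. By Markov's inequality, $\alpha\cdot Q(t)\le(n-1)a$ with time-averaged probability at least $1/2$. If $n$ draining frames follow, then either one is costly or $\sum\alpha\cdot I\ge a$. Hence $n\varepsilon\ge\frac12\rho^n\min(\Delta_{\min},a)$, which forces $n=\Omega(\log(1/\varepsilon))$. ∎

## Appendix C: Proof of Theorem 2

Represent each user's randomization as a fresh draw of a rule, with law depending on its $(Q,E)$. Put $\pi=\Pr\{A_k=X_k=0\}$, and let $c(t)$ be the probability that frame $t$ is costly.

We use the following consequence of rigidity. Suppose $u_k$ is independent of the other rules and is idle with probability $q$. At most one value of $u_k$ completes the other rules to a member of $\mathcal U^*$. So the frame is costly with probability at least $\min(q,1-q)$.

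Let $q_t$ be the probability that $k$ is idle in frame $t$, given $(Q_k(t),E_k(t))$. Conditioning on the past gives $c(t)\ge\mathbb E\min(q_t,1-q_t)$. Thus

$$\Pr\{k\text{ idle at }t,\ q_t<1/2\}\le c(t).$$

Now condition on all randomness through frame $t$ except $(A_k(t),X_k(t))$. The rule $u_k(t+1)$ is then independent of the other rules. Let $q'$ be its conditional probability of being idle.

If $k$ is idle at $t$, its state stays unchanged with probability at least $\pi$. If also $q_t\ge1/2$, then $q'\ge\pi/2$, so $1-q'\le(2/\pi)\min(q',1-q')$. Combining the two cases,

$$\Pr\{k\text{ idle at }t,\text{ not idle at }t+1\}\le c(t)+\frac2\pi c(t+1).$$

By Lemma 1, idle runs end at an average rate of at most $C\varepsilon$.

Every limit point of the time-averaged law of $u(t)$ is feasible in (4), with objective at most $G^*+\varepsilon$. By compactness, there is $f>0$ such that, for small $\varepsilon$, each limit point leaves $k$ idle with probability at least $f$.

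Take $n=\lfloor f/(2C\varepsilon)\rfloor$. The long-run fraction of times preceded by $n$ idle frames is at least $f-nC\varepsilon\ge f/2$. For large $n$, the arrivals in $n$ given frames fall below $\lambda_kn/2$ with probability at most $f/4$. Hence $\overline Q_k\ge f\lambda_kn/8$. ∎

## Appendix D: Proof of Lemma 4

The joint rule is constant within each phase. By Lemma 3(d), round $n$ contains a wrong test with probability at most $Ce^{-cn}$. A round without wrong tests has three properties:

1. All estimates agree at its end.
2. If they agree at its start, they all equal $a$ at its end.
3. If they all equal $a$ at its start, it uses only $u^0$ and $u^a$, and has zero regret.

The estimates agree initially. So the output is correct unless round $N-1$ or $N$ contains a wrong test.

Round $n$ has positive regret only if one of the rounds $n-2,n-1,n$ contains a wrong test, or if $n=n_0$ and $a=1$. Its regret is always $O(n)$. The expected total is therefore at most $Cn_0a+C\sum_{n\ge n_0}ne^{-cn}$. Decreasing $c$ gives the stated bound. ∎

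## Appendix E: Proof of Theorem 3

The total powers do not depend on the physical queue contents or on earlier superframes. The superframes are therefore i.i.d.

Call a superframe *good* if every sum of $\xi_i$ over an interval inside it is at most $d_i$, and also at least $-d_i$ when $i$ is tight. Parts 1–4 show that a superframe is good with probability at least $1-\varepsilon^4$, where $d_i=O(D)$ for slow coordinates and $d_i=O(\Lambda)$ for the others. They also bound regret and messages. Part 5 passes to the physical queues.

**1) An ideal system.** Consider a system in which all signs in Step 2 and all final outputs of Algorithm 1 are replaced by their true values. The tests inside Algorithm 1 remain noisy. It agrees with the real system until the first such decoding error.

An error occurs in the superframe with probability $O(We^{-cN})$, which is at most $\varepsilon^5$ for large $C_1$. Errors thus add $O(\varepsilon^5W)$ to the expected regret and message count. It suffices to analyze the ideal system.

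Let $V_i$ be the martingale part of $Z_i$, with conditional means taken before each frame's shared draw. Its increments are at most $2M$ in absolute value. The maximal Azuma–Hoeffding inequality gives

$$\Pr\Big\{\max_{s\le n}|V_i(t+s)-V_i(t)|\ge x\Big\}\le2e^{-x^2/(8M^2n)}.\tag{8}$$

By Step 4, the block increment of $Z_i-V_i$ equals $\tau_i$ for tight $i$, and is at most $\tau_i$ for slack $i$. The only exception is a disturbance of size at most $2M\le v$ when Algorithm 1 uses the spare frame.

Let $\mathcal G_1$ be the event that all block increments of all $V_i$ have absolute value at most $v$. By (8), $\Pr(\mathcal G_1^c)\le\varepsilon^5$ for large $C_1$.

**2) Fast and slack coordinates.** On $\mathcal G_1$, a slack coordinate decreases over every block. A fast coordinate moves against its sign by at most $18v$, so $|Z_i|\le18v$ at block boundaries. Within a block each coordinate moves by at most $Mb$. This gives $d_i=O(\Lambda)$. All signaling and control frames have zero regret.

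**3) Slow coordinates with messages.** At block boundaries, $\widetilde Z_i$ equals $V_i$ plus all requests made so far. Just after a request, $|\widetilde Z_i|\le2Mb$. So before each request, $V_i$ has moved by at least $D-2Mb$ since the previous request or the start. Orthogonality of martingale increments gives

$$\mathbb E[\text{number of requests}]\le\frac{\mathbb EV_i(W)^2}{(D-2Mb)^2}\le\frac{4M^2W}{(D-2Mb)^2}.\tag{9}$$

Each user therefore sends at most $\frac89\mu W$ messages in expectation, and at most $\mu W$ in the real system.

On $\mathcal G_1$, we have $|\widetilde Z_i|\le(j+1)v$ at $j$ blocks after a request, while the outstanding correction has size $[D-16jv]^+$. Since $D\ge32v$, the correction finishes before the next request. It follows that

$$|Z_i|\le D+O(b)\quad\text{throughout the superframe.}\tag{10}$$

**4) Slow coordinates without messages.** The broadcasts and corrections of a poll take $O(\Lambda^2+D)$ blocks. Polls are $\Omega(D^2/\Lambda^3)$ blocks apart, so this work finishes before the next poll.

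Fix a slow $i$. Let $z_j$ be the value of $Z_i$ at poll $j$, and let $\omega_j\in\{0,\pm1\}$ be the sign of its alarm. Then

$$z_{j+1}=z_j-\tfrac32D\omega_j+\nu_j,$$

where $\nu_j$ is the increment of $V_i$ plus a disturbance $O(\Lambda^2)$.

Let $\mathcal G_2$ be the event that, between consecutive polls, each $V_i$ stays within $D/10$ of its starting value. Polls are at most $D^2/\Lambda^2$ frames apart, so (8) gives $\Pr(\mathcal G_2^c)\le\varepsilon^5$. On $\mathcal G_2$ we have $|\nu_j|\le D/8$. Since $D\le\theta_\ell<2D$, induction gives

$$|z_j|\le\tfrac{17}8D,\qquad|z_j-\tfrac32D\omega_j|\le\tfrac58D\quad\text{if }\omega_j\ne0.\tag{11}$$

Hence $|Z_i|\le4D$ throughout.

Next we bound the probability of an alarm at a poll $j$ of level $\ell\ge1$. The poll $j'=j-2^{m-\ell}$ has level at most $\ell-1$ and is at most $2^{-\ell}D^2$ frames earlier. Suppose that $\mathcal G_2$ holds and $j$ has an alarm.

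- If polls $j',\dots,j-1$ have no alarm, then $|\nu_{j'}+\dots+\nu_{j-1}|\ge\theta_\ell-\theta_{\ell-1}=D/(\ell(\ell+1))$.
- Otherwise, by (11), the sum of the $\nu$'s since the last alarm has absolute value at least $3D/8$.

The disturbances total $O(\Lambda^4)$, and $\ell=O(\log\Lambda)$. So in either case $V_i$ changes by at least $D/(2\ell(\ell+1))$ over a subinterval between these two polls. By (8),

$$\Pr\{\omega_j\ne0\}\le2e^{-c2^\ell/\ell^4}+\varepsilon^5.$$

Choose $C_2$ so that the term $e^{-cn_0}$ in Lemma 4 is at most $4^{-\ell}$. Any $2^m$ consecutive polls include at most $2^\ell$ of level $\ell$. Their expected regret is at most

$$C+C\sum_{\ell=1}^m2^\ell\Big[4^{-\ell}+(\ell+1)\big(2e^{-c2^\ell/\ell^4}+\varepsilon^5\big)\Big]=O(1).$$

These polls occupy at least $D^2/2$ frames. The expected regret of a superframe is therefore $O(W/D^2)=O(\varepsilon W)$.

**5) Physical queues.** This part uses only that the superframes are i.i.d., that each is good with probability at least $1-\varepsilon^4$, and that $d_i\le\varepsilon W/2$. We drop indices.

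*Backlog.* By (2), $Q(t)$ is at most $M$ plus the largest sum of $A-R$ over a possibly empty interval ending at $t-1$. Suppose the interval ends in superframe $n$ and begins in superframe $n-j$. Let $\chi_l$ indicate that superframe $l$ is not good. Since $A-R=\xi-\varepsilon$, the sum is at most

$$2d+MW(\chi_n+\chi_{n-1})+\sum_{l=2}^j\big(MW\chi_{n-l}-\varepsilon W/2\big).$$

Kingman's inequality [18] states that a random walk with i.i.d. steps of mean $-a<0$ and variance $s^2$ has expected supremum at most $s^2/(2a)$. Here $a\ge\varepsilon W/4$ and $s^2\le M^2W^2\varepsilon^4$. Hence $\sup_t\mathbb EQ(t)\le2d+O(1)$.

*Unused service.* If $\alpha>0$, a good superframe has $\sum(R-A)\le\varepsilon W+d$. By (2), the average of $I$ is $O(\varepsilon)$.

*Overflow.* Let $B\ge d+M$. If $\gamma>0$, all interval sums of $X-P$ in a good superframe are at most $d$. After a grid draw the battery holds less than $M$, so it cannot overflow later in that superframe. Thus no grid draw precedes the last overflow. Summing (3) through that frame gives $\sum O\le d$.

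*Grid draw.* If $\gamma<w$, all interval sums of $P-X$ in a good superframe are at most $d$. After an overflow the battery stays at least $B-d\ge M$, so no grid draw follows. Summing (3) through the last grid draw gives $\sum P_{ac}\le d+M$.

Other superframes contribute $O(\varepsilon^4)$ to these averages. Lemma 1 now yields

$$G-G^*\le\frac{\mathbb E[\text{regret of a superframe}]}{W}+O(\varepsilon).\tag{12}$$

The right side is $O(\varepsilon)$. Running the construction with a small constant multiple of $\varepsilon$ completes the proof. ∎

## Appendix F: Proof of Theorem 4

Write $\sigma=\sigma_{X,k}$, $B=B_k$ and $g=\min(\gamma_k,w_k-\gamma_k)$. Let $S_n$ be the sum of $n$ centered harvests of user $k$.

**Lower bound.** By Theorem 1, $B\to\infty$ as $\varepsilon\to0$. Define

$$q_B(n)=\sup_{c\in\mathbb R^n}\Pr\{|S_j-c_j|\le B/2+\Delta_{\min}/g\text{ for }1\le j\le n\}.$$

Divide time into cycles, ending a cycle as soon as its accumulated $e(t)$ reaches $\Delta_{\min}$. The cycle boundaries are stopping times for the filtration of Lemma 2 with $\zeta=X_k$.

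Before a cycle ends, it contains no costly frame, and $\sum(O_k+P_{k,ac})<\Delta_{\min}/g$. By Lemma 2 and (7), its conditional probability of lasting more than $n$ frames is at most $q_B(n)$. Its conditional mean length is thus at most $\vartheta_B=\sum_{n\ge0}q_B(n)$. The expected number of cycles completed by time $T$ is at least $T/\vartheta_B-1$. Lemma 1 gives

$$\varepsilon\ge\Delta_{\min}/\vartheta_B.\tag{13}$$

We estimate $\vartheta_B$ using two standard facts.

- By Skorokhod embedding, $S$ can be coupled with a Gaussian random walk $\Gamma$ of the same variance so that $\max_{j\le n}|S_j-\Gamma_j|/\sqrt n\to0$ in probability.
- By Anderson's inequality [19], a centered Gaussian vector is at least as likely to lie in a symmetric convex set as in any translate of that set.

Together they give, for every $s>0$,

$$\limsup_{B\to\infty}q_B(\lfloor sB^2\rfloor)\le\Pr\{\tau\ge s\},$$

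where $\tau$ is the exit time from $[-\frac12,\frac12]$ of Brownian motion with variance parameter $\sigma^2$, started at zero.

Conditioning on the first $n$ steps shows that $q_B(n+n')\le q_B(n)q_B(n')$. Since $\Pr\{\tau\ge1\}<1$, the functions $s\mapsto q_B(\lfloor sB^2\rfloor)$ have a common exponential bound for large $B$. Integrating, and using $\mathbb E\tau=1/(4\sigma^2)$, gives

$$\vartheta_B\le(1+o(1))\frac{B^2}{4\sigma^2}.$$

With (13), this proves the lower bound.

**Upper bound.** Use the message version of Algorithm 2, with $\varepsilon^2$ in place of $\varepsilon$ in the construction. Give the energy coordinate $i$ of user $k$ a threshold $D$ of order $\varepsilon^{-1/2}$. Give every other slow coordinate the threshold $\varepsilon^{-3/4}$. We make two changes.

First, replace messages by timing. Begin each block with two extra signaling frames per slow coordinate, one for each sign. In these frames the network plays a fixed member of $\mathcal U^*$, and the owner makes a request by changing its power. By Assumption 4(b), everyone sees the change exactly. Include these frames in the sums of Step 4, for which the choice of $b_0$ leaves room. By hypothesis, a request by $k$ can be made at regret $\Delta_{\min}$. By (9), requests for the other coordinates cost $O(\varepsilon^{3/2})$ per frame.

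Second, cancel the fluctuation caused by the shared draws. In each block, let $\rho$ be the deviation of user $k$'s total power in the control frames from its planned mean. Everyone knows $\rho$, and the block increment of $V_i$ is that of $S$ minus $\rho$. Add $\rho$, clipped to $[-v,v]$, to the next target $\tau_i$. We still have $|y_i|\le18v/b_0\le\delta$. Trigger requests using $S$ plus all earlier requests in place of $\widetilde Z_i$.

Include in $\mathcal G_1$ the conditions that every $\rho$ and every block increment of $S$ have absolute value at most $v$. By Hoeffding's inequality, its probability bound is unchanged for large $C_1$. On this event, at block boundaries, $Z_i$ differs by at most $v$ from $S$ plus the executed corrections.

Consequently (9) and (10) apply with $S$ in place of $V_i$, and $\mathbb ES_W^2=\sigma^2W$. By (12), a battery of size $2D+O(\log(1/\varepsilon))$ achieves

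$$G-G^*\le\frac{\Delta_{\min}\sigma^2}{(D-2Mb)^2}+o(\varepsilon).$$

A suitable choice $D=(1+o(1))\sigma\sqrt{\Delta_{\min}/\varepsilon}$ makes this at most $\varepsilon$. ∎
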